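# Robust Stability in Strategic Classification Requires Futile Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagadeesan, Mendler-Dünner and Hardt showed that performatively stable classifiers disappear when perfectly best-responding agents are mixed with non-strategic ones. They proposed smoother agent models under which stationary points survive. We ask which agent models guarantee an actual fixed point of repeated risk minimization for every population with a monotone posterior.

First, we show that no model of rational, costly manipulation does so unless nobody ever manipulates. Under a mild continuity condition, this holds for every fraction of non-strategic agents in $(0,1)$, for arbitrary menus of noisy actions, and for linear classifiers in every dimension. Second, we show that any model that gives the guarantee for all fractions must contain futile effort. Some agents must work at a threshold they almost never pass, as hard as they would need to match their success rate at every other threshold. We determine exactly the smallest worst-case loss this imposes on them. Third, we show that noisy response with symmetric unimodal noise gives the guarantee if and only if the noise density is flat across the manipulation range. Gaussian noise therefore fails at every variance, while flat noise makes a performative optimum stable.

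## 1 Introduction

An institution that classifies people usually refits its rule to the data it collects, and those data record how people reacted to the previous rule. The process can come to rest only at a *performatively stable* classifier, one that minimizes risk on the distribution it induces [Perdomo et al., 2020]. Whether such a classifier exists depends on how individuals behave.

Jagadeesan et al. [2021] examined this dependence for the *standard microfoundations* of strategic classification, in which agents move exactly to the decision boundary whenever it pays to do so. They found that stable points vanish once some agents are non-strategic. As a remedy they proposed *aggregate smoothness*, together with a model that satisfies it, called *noisy response*. Their guarantee concerns locally stable points, a notion that includes every stationary point of the risk. A decision-maker who retrains by minimizing risk may leave such a point immediately.

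Their framework treats the agent model itself as the unknown, and so it raises a question. *Which agent models guarantee a fixed point of retraining for every population, and keep this guarantee when non-strategic agents are mixed in?*

### 1.1 Our work

We consider populations in which the probability of a positive label increases with the feature. An agent model is *$p$-stable* if every such population has a stable threshold when a fraction $p$ of the agents is non-strategic. It is *robustly stable* if it is $p$-stable for all $p\in(0,1)$.

#### 1.1.1 Limitations of rational microfoundations

One might blame the brittleness of the standard model on the agents' perfect control over their features. We show that removing this control does not help. Let agents maximize expected utility over an arbitrary menu of costly lotteries, with the option of doing nothing. For each fixed $p\in(0,1)$, such a model is $p$-stable only if nobody ever moves (Theorem 2). The one technical assumption is a continuity condition, which is automatic when behavior depends only on the agent's position relative to the threshold. The result extends to linear classifiers in $\mathbb R^d$ (Theorem E.1).

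#### 1.1.2 Robustly stable microfoundations

We then drop rationality and continuity. Every robustly stable model must contain futile effort (Theorem 4), and this also excludes logit response. Conversely, a condition we call *persistence* is sufficient for robust stability. Together these results give an exact price. Suppose an agent at distance $u$ below the threshold is accepted with probability $\alpha(u)$, and moving a distance $u$ costs $c(u)$. Among robustly stable models, the smallest possible worst-case expected loss of an agent is $\int\alpha\,dc$ (Theorem 7). To reproduce the decisions of the standard model, some agents must spend essentially the whole value of acceptance and be rejected.

#### 1.1.3 The shape of the noise

Finally, we classify noisy response with symmetric unimodal noise. For each $p<1$, it is $p$-stable exactly when the noise density is constant over the distance an agent can afford to move (Theorem 8). Gaussian noise fails even at $p=0$, where the standard model succeeds. Flat noise retains aggregate smoothness and attains the minimum loss above.

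### 1.2 Related work

The closest result is Proposition 2 of Jagadeesan et al. [2021], which treats the standard model of Hardt et al. [2016]. For that one model it says more than we do, since it excludes even locally stable points and does so for every monotone population. Our results cover whole classes of models, and the population we construct depends on the model. We reuse their observation that non-strategic agents make it attractive to lower the threshold. To our knowledge, the question of which agent models guarantee stability across populations has not been studied.

Equilibria without commitment were analyzed for best-responding agents by Brückner et al. [2012] and Milli et al. [2019]. Braverman and Garg [2020] showed that randomized classifiers that outperform all deterministic ones are unstable. Sahoo and Wager [2022] obtained equilibria under sufficiently noisy features, with a threshold set by a capacity constraint. Other departures from the standard model include imperfect information [Ghalme et al., 2021] and behavioral biases [Lv et al., 2026].

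In performative prediction, Perdomo et al. [2020] gave sufficient conditions for stability under convex losses, as well as individual counterexamples. Recent work shows that stable points can be hard to compute [Anagnostides et al., 2026], that no-regret algorithms find stable *mixtures* of models [Farina and Perdomo, 2026], and that regularized retraining converges in the presence of a model-independent signal [Hardt, 2026]. We study single classifiers under the 0-1 loss.

Two ingredients are classical. The cycle in which vigilance deters cheating, and deterrence removes the reason for vigilance, is familiar from inspection games [Avenhaus et al., 2002]. Expressing incentive constraints through the agent's surplus is standard in mechanism design [Rochet, 1987].

### 1.3 Setup and basic notation

Features and thresholds are real numbers, and the classifier $\theta$ accepts $z$ when $z\ge\theta$. Acceptance is worth $1$. Moving a distance $u$ costs $c(u)$, where $c$ is continuous, strictly increasing and unbounded, with $c(0)=0$. We choose units so that $c(1)=1$.

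A *response model* is a family of Markov kernels $K_\theta$, where $K_\theta(x,\cdot)$ is the law of the features presented by an agent with true features $x$. Responses do not depend on the label, as in Assumption 3 of Jagadeesan et al. [2021]. Write
$$Q(x;\theta,t)=K_\theta(x,[t,\infty)),\qquad S(x,\theta)=Q(x;\theta,\theta).$$
Thus $S$ is the probability of acceptance. A *group* is a finite, absolutely continuous measure $\pi$ on features, with mass $\|\pi\|$. We write $K_\theta\pi=\int K_\theta(x,\cdot)\,\pi(dx)$. A subscript $\pi$ denotes integration over $x$, as in $S_\pi(\theta)$ and $Q_\pi(\theta,t)$.

**Setup 1 (Monotone populations).** True features have a positive density $f$. The posterior $\mu(x)=\Pr[y=1\mid x]$ is strictly increasing and equals $1/2$ at some point. Each agent is independently non-strategic with probability $p$, in which case it keeps its features. With probability $q=1-p$ it follows $K$.

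Let $g=(2\mu-1)f$. On the distribution induced by $\theta$, the threshold $t$ has error $\Pr[y=1]-U(\theta,t)$, where
$$U(\theta,t)=\int g(x)\,\big[p\,\mathbb 1\{x\ge t\}+q\,Q(x;\theta,t)\big]\,dx.\tag{1}$$
We call $U(\theta,t)-U(\theta,\theta)$ the *gain* from moving to $t$. A threshold is *stable* if no move has positive gain. It is *performatively optimal* if it maximizes $U(\theta,\theta)$.

**Property 1 (Robust stability).** A model is *$p$-stable* if every population in Setup 1 with non-strategic fraction $p$ has a stable threshold. It is *robustly stable* if it is $p$-stable for all $p\in(0,1)$.

We probe models with *test populations*. These consist of a group $\pi$ of negatively labeled agents on $(-\infty,a]$ and a group $\nu$ of positively labeled agents on $[a,\infty)$, for some $a$. We define $U$ by (1), with $g$ the density of $\nu-\pi$.

**Lemma 1.** *If $K$ is $p$-stable, then for every test population and every $\gamma>0$ there is a threshold from which every gain is less than $\gamma$.*

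The proof, in Appendix A, also shows that our counterexamples can be given smooth densities and logistic posteriors, and that they survive small perturbations of the population.

## 2 Limitations of rational microfoundations

### 2.1 Rational agents with imperfect control

Consider agents who know the threshold and choose among lotteries over features. We leave the menu unspecified and use only three consequences of optimal choice.

**Property 2 (Rationality).** A model is *rational* if there is an expected cost $C(x,\theta)$, measurable in $x$, such that the *surplus* $V=S-C$ satisfies the following for all $x,\theta,t$.

- (a) The response to another threshold is never better: $V(x,t)\ge Q(x;\theta,t)-C(x,\theta)$.
- (b) Doing nothing is never better: $V(x,\theta)\ge\mathbb 1\{x\ge\theta\}$.
- (c) Movement is costly: $C(x,\theta)\ge\int c(|z-x|)\,K_\theta(x,dz)$.

The function $c$ enters only as a lower bound, so fees and other additional costs are allowed. The conditions are preserved under mixtures, so agents with equal features may have different menus and costs.

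**Example 1.** The standard model is rational. So is the model in which an agent chooses an effort $e\ge0$, pays $e^2$, and lands at $x+e\xi$ with $\xi\sim\mathcal N(1,\sigma^2)$. Here (c) holds for a quadratic $c$, up to the choice of units. These agents land on both sides of the threshold, and the induced distribution has neither a point mass nor an empty region.

**Assumption 1 (Regularity).**

- (i) For every group $\pi$, the measure $K_\theta\pi$ is weakly continuous in $\theta$, and $V_\pi$ is continuous.
- (ii) As $\delta\to0$, we have $V(x,\theta)-V(x,t)\to0$ uniformly over $x<\theta<t\le x+\delta$ with $x$ in any fixed compact set.

Assumption 1 holds whenever the cost and the law of the displacement depend only on $\theta-x$ (Lemma B.2). Individual responses may be discontinuous.

### 2.2 Brittleness under any fraction of non-strategic agents

**Theorem 2.** *Let $K$ be a rational model satisfying Assumption 1, and fix any $p\in(0,1)$. Then $K$ is $p$-stable if and only if nobody moves, that is, for every $\theta$ we have $K_\theta(x,\cdot)=\delta_x$ for almost every $x$.*

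The range of $p$ cannot be enlarged. Every model is $1$-stable. The standard model is $0$-stable, because if $\mu(a)=1/2$ then the threshold $a+1$ reproduces the Bayes decision on true features.

The main step shows that stability limits how many agents can land just above the threshold.

**Lemma 3.** *Suppose that the model in Theorem 2 is $p$-stable. Then for all $s<t$ and every group $\pi$ on $(-\infty,s]$,*
$$p\,K_s\pi[s,t)\le V_\pi(s)-V_\pi(t).$$

*Proof sketch for Lemma 3 and Theorem 2.* Label $\pi$ negative. Place a small positive group at $s$ and a large one at $t$. If the inequality fails, we can size the small group so that two things happen. At threshold $s$ it is outnumbered by successful manipulators, so the threshold rises. At higher thresholds it outnumbers the unsuccessful manipulators, whose mass rationality bounds by the drop in surplus, so the threshold falls back.

For the theorem, take a large negative group that sometimes moves. Place a positive group just below the threshold at which the surplus of the negatives vanishes, and apply Lemma 3 to both groups. To keep the threshold from falling, many negatives must try to pass. By rationality and Lemma 3, a fixed share of them then lands just above the threshold. Lemma 3 also says that almost no positives land there, so the threshold rises. Appendix B gives the full proofs. ∎

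**Remark.** A richer class of classifiers offers more candidates for a stable point, so the extension to $\mathbb R^d$ needs a further argument. We give it in Appendix E.

## 3 Robustly stable microfoundations

We now allow arbitrary response models. Proofs are in Appendix C.

### 3.1 Futile effort

**Theorem 4.** *Let $\epsilon\in(0,1)$, and let $K$ be $p$-stable for some $p\in[1-\epsilon^2/24,\,1)$. Let $\pi$ be a group of mass one on $(-\infty,a]$. Let $A:[a,\infty)\to[0,1]$ be continuous and non-increasing, with $A\le S_\pi$ and $A(t)\to0$ as $t\to\infty$. Then there is a threshold $\theta\ge a$ such that*
$$S_\pi(\theta)\le\epsilon\qquad\text{and}\qquad Q_\pi(\theta,t)\ge A(t)-\epsilon\quad\text{for all }t\ge a.$$

In typical models one can take $A=S_\pi$. The theorem then gives a single threshold at which almost the whole group is rejected. Yet for every $t\ge a$, the group reaches level $t$ essentially as often as when reaching $t$ is rewarded. The proof finds this threshold as the stable point of a population consisting mostly of $\pi$.

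This constrains every kind of optimizing agent, including agents who cannot opt out.

**Corollary 5.** *Let $K$ be robustly stable and satisfy Property 2(a) for some bounded $C$. If $\pi$ is a group on $(-\infty,a]$ and $S_\pi$ is right-continuous at $a$, then $C_\pi(a)=\inf_t C_\pi(t)$.*

In words, the prospect of acceptance never leads these agents to pay more than the cost of their cheapest response.

**Example 2 (Logit response).** Following McKelvey and Palfrey [1995], let $K_\theta(x,\cdot)$ have density proportional to $\exp\big(\beta\,\mathbb 1\{z\ge\theta\}-\beta\,c(|z-x|)\big)$, where $\beta>0$ and $e^{-\beta c}$ is integrable. By the Gibbs variational principle, Property 2(a) holds with
$$C(x,\theta)=\beta^{-1}\,\mathrm{KL}\big(K_\theta(x,\cdot)\,\|\,K_\infty(x,\cdot)\big).$$
This cost lies in $(0,1]$ and tends to zero as $\theta\to\infty$. By Corollary 5, logit response is not robustly stable for any $\beta$.

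### 3.2 Persistence

An *acceptance curve* is a non-increasing, left-continuous function $\alpha$ that equals $1$ on $(-\infty,0]$ and $0$ on $(1,\infty)$. A model has acceptance curve $\alpha$ if $S(x,\theta)=\alpha(\theta-x)$.

**Property 3 (Persistence).** A model with acceptance curve $\alpha$ is *persistent* if $K_\theta(x,\cdot)$ is supported on $[x,x+1]$ and, for all $x,\theta,t$,
$$Q(x;\theta,t)\le\alpha(t-x),\qquad\text{with equality whenever }x<\theta\le t+1.$$

A persistent agent does not reduce its effort when the threshold moves somewhat beyond its reach.

**Proposition 6.** *Under a persistent model, for every $p\in[0,1]$, every population in Setup 1 has a threshold that is both stable and performatively optimal.*

### 3.3 The price of robust stability

We measure futile effort by the largest expected loss that an agent suffers relative to doing nothing:
$$L(K)=\sup_{x<\theta}\Big[\int c(|z-x|)\,K_\theta(x,dz)-S(x,\theta)\Big].$$
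Rational models have $L(K)\le0$.

**Theorem 7.** *For every acceptance curve $\alpha$,*
$$\min\big\{L(K): K\text{ is robustly stable with acceptance curve }\alpha\big\}=\int_0^1\alpha(u)\,dc(u).$$
*The minimum is attained by a persistent model.*

For the acceptance curve of the standard model, the minimum is $1$, the full value of acceptance. Persistent agents never spend more than this value, so they obey the expenditure constraint of Jagadeesan et al. [2021]. Robust stability is thus compatible with capping expenditure by the value of acceptance. It is incompatible with capping expected expenditure by expected benefit, unless $\alpha$ vanishes on $(0,1]$.

## 4 Microfoundations based on flat noise

Under noisy response, an agent draws $\eta$ from a density $\varphi$ and best responds to the threshold $\theta+\eta$. It moves to $\theta+\eta$ if $x<\theta+\eta\le x+1$, and otherwise it stays. Jagadeesan et al. [2021] use Gaussian noise and note that the benefits they establish extend to other smooth distributions. For stability in the present sense, the shape of the density is decisive.

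**Theorem 8.** *Let $\varphi$ be continuous, symmetric, and non-increasing on $[0,\infty)$, and fix any $p\in[0,1)$. Noisy response is $p$-stable if and only if $\varphi$ is constant on $[-1,1]$. In that case it is persistent and attains the minimum in Theorem 7.*

*Proof sketch.* With flat noise, the rate at which agents arrive at a given point does not depend on the threshold in the relevant range. This gives persistence.

Otherwise, place positives at $0$, slightly more negatives just below them, and further negatives near $-1/2$. The nearby negatives push the threshold up to about $1$. There the distant negatives try less often than before, and it pays to return to $0$. Appendix D gives the details. ∎

Flat noise is compatible with aggregate smoothness. If the base distribution has a continuous joint density $f(x,y)$, then the induced density is
$$f(z,y)\Big(1-\int_z^{z+1}\varphi(u-\theta)\,du\Big)+\varphi(z-\theta)\int_{z-1}^z f(x,y)\,dx.$$
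This is jointly continuous in $z$ and $\theta$, so the criterion in Proposition 6 of Jagadeesan et al. [2021] applies.

## 5 Discussion

A decision-maker has a reason to keep a high threshold only while unqualified agents appear just below it. Agents who give up when success is out of reach remove that reason. Smoothing the aggregate response preserves stationary points, but it does not keep such agents trying. A model that guarantees fixed points of retraining across populations must therefore assume wasted effort, and Theorem 7 says how much.

Our results concern guarantees over all monotone populations. A model that fails the guarantee may still have stable points on a particular population, and it may have locally stable points on all of them. Theorem 4 and Proposition 6 agree on the loss they imply, but they do not describe every robustly stable model. Such a description remains open, as does the case of label-dependent responses.

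# Appendix

We write $\lambda_I$ for the uniform probability measure on an interval $I$. For a test population, let
$$N_\theta=p(\nu-\pi)+q(K_\theta\nu-K_\theta\pi).$$
Lowering the threshold from $\theta$ to $s$ gains $N_\theta[s,\theta)$. Raising it to $t$ gains $-N_\theta[\theta,t)$.

## A Proof of Lemma 1

Gains are linear in $g$, so we may assume $\|g\|_1=1$. Let $f_n$ be the convolution of $|g|$ with a Gaussian of variance $1/n$, and let $\mu_n(x)=(1+e^{-n(x-a)})^{-1}$. This is a population in Setup 1. The function $g_n=(2\mu_n-1)f_n$ satisfies
$$\|g_n-g\|_1\le\big\|f_n-|g|\big\|_1+\big\|(2\mu_n-1)|g|-g\big\|_1\longrightarrow0,$$
where the last term vanishes by dominated convergence.

By (1), replacing $g_n$ with $g$ changes each gain by at most $\|g_n-g\|_1$. For large $n$, a stable threshold of the $n$-th population therefore has the required property. ∎

## B Proofs for Section 2

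### B.1 Consequences of rationality

**Lemma B.1.** *A rational model has the following properties.*

1. *If $x\ge\theta$, then $K_\theta(x,\cdot)=\delta_x$.*
2. *The function $V(x,\cdot)$ is non-increasing, takes values in $[0,1]$, and vanishes on $[x+1,\infty)$.*
3. *For every group $\pi$ and all $s<\theta<t$,*
$$K_\theta\pi[s,\theta)\le V_\pi(s)-V_\pi(\theta),\qquad K_\theta\pi[\theta,t)\ge V_\pi(\theta)-V_\pi(t).\tag{2}$$
4. *Under Assumption 1, $S_\pi$ is continuous for every group $\pi$.*

*Proof.* If $x\ge\theta$, Property 2(b) forces $C(x,\theta)\le0$, and then (c) gives the first claim.

Property 2(a) can be written as
$$Q(x;\theta,t)-S(x,\theta)\le V(x,t)-V(x,\theta)\qquad\text{for all }\theta,t.\tag{3}$$
This gives the monotonicity of $V$ and, after integration, (2). Clearly $0\le V\le S\le1$. If $\theta\ge x+1$, then (c) gives $C\ge c(1)S=S$, so $V=0$.

For the last claim, let $\theta_n\to\theta$ and $\delta>0$. For large $n$ we have $S_\pi(\theta_n)\le Q_\pi(\theta_n,\theta-\delta)$. The portmanteau theorem for closed sets gives
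$$\limsup S_\pi(\theta_n)\le Q_\pi(\theta,\theta-\delta).$$
By (3), we also have $S_\pi(\theta_n)\ge Q_\pi(\theta_n,\theta-\delta)+V_\pi(\theta_n)-V_\pi(\theta-\delta)$. The portmanteau theorem for the open set $(\theta-\delta,\infty)$ gives
$$\liminf S_\pi(\theta_n)\ge S_\pi(\theta)+V_\pi(\theta)-V_\pi(\theta-\delta).$$
Let $\delta\to0$ in both bounds. ∎

**Lemma B.2.** *A rational model satisfies Assumption 1 if the cost and the law of the displacement depend only on $\theta-x$.*

*Proof.* Here $V(x,\theta)=v(\theta-x)$ with $v$ bounded and monotone. Part (ii) holds because $v$ has a right limit at $0$. The function $V_\pi$ is the convolution of a bounded function with an integrable one, so it is continuous.

Finally, $K_{\theta+u}\pi$ is the translate by $u$ of $K_\theta\pi_u$, where $\pi_u$ is the translate of $\pi$ by $-u$. As $u\to0$, we have $\pi_u\to\pi$ in total variation. Hence $K_{\theta+u}\pi\to K_\theta\pi$ weakly. ∎

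### B.2 Proof of Lemma 3

Suppose the inequality fails. Choose $m$ and $m'$ with
$$\frac{V_\pi(s)-V_\pi(t)}{p}<m<m'<K_s\pi[s,t).$$
For $\theta<t$ we have $K_\theta\pi[\theta,t)=S_\pi(\theta)-Q_\pi(\theta,t)$. This is lower semicontinuous in $\theta$, by Lemma B.1(4) and the portmanteau theorem. Since $V_\pi$ is continuous, we can choose $h\in(0,t-s)$ and then $\epsilon>0$ such that
$$K_\theta\pi[\theta,t)\ge m'\ \text{ whenever }|\theta-s|\le h,\qquad q\big(pm-V_\pi(s)+V_\pi(t+h)\big)\ge2\epsilon.$$

Let $W=(\|\pi\|+\epsilon+1)/p$. Consider the test population with
$$\text{negatives }\ \pi+\epsilon\lambda_{[s-h,s]},\qquad\text{positives }\ qm\,\lambda_{[s,s+h]}+W\lambda_{[t,t+h]}.$$

**Case $\theta\le s-h$.** Raise the threshold to $s$. By Lemma B.1(1), no positive agent moves. The gain is at least $p\epsilon$.

**Case $s-h\le\theta\le s+h$.** Raise it to $t$. The positives in $[t,t+h]$ do not move, and the other positives have mass $qm$. The gain is at least $qm'-qm$.

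**Case $s+h\le\theta\le t+h$.** Lower it to $s$. This admits non-strategic positives of mass at least $pqm$. By (2) and the monotonicity of $V_\pi$, it admits negatives of mass at most $q\big(V_\pi(s)-V_\pi(t+h)\big)+\epsilon$. The gain is at least $\epsilon$.

**Case $\theta\ge t+h$.** Lower it to $t$. The gain is at least $pW-\|\pi\|-\epsilon=1$.

These gains are bounded away from zero, which contradicts Lemma 1. ∎

### B.3 Proof of Theorem 2

If nobody moves, then the point at which $\mu=1/2$ is stable. Conversely, suppose that $K$ is $p$-stable and that a set of positive measure moves at some threshold $\theta_0$.

**The negative group.** By Lemma B.1(1), the agents who move lie below $\theta_0$. By Property 2(b) and (c), they satisfy $S(x,\theta_0)\ge C(x,\theta_0)>0$. Hence there are $r>0$ and a group $\pi$ with bounded support in $(-\infty,\theta_0-r]$ such that $S_\pi(\theta_0)>0$. Put $\kappa=c(r)>0$. For every $\theta\ge\theta_0$,
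$$\kappa\,K_\theta\pi[\theta_0,\infty)\le C_\pi(\theta)\le S_\pi(\theta)\le V_\pi(\theta)/p.\tag{4}$$
The first inequality is Property 2(c), and the second is $V\ge0$. The third is Lemma 3 with $s=\theta$ and $t\to\infty$.

In particular, $V_\pi(\theta_0)>0$. The function $V_\pi$ is continuous, non-increasing, and eventually zero. It therefore has a smallest zero $\bar\theta>\theta_0$.

**The positive group.** By Assumption 1(ii), we can choose $\delta>0$ with $\bar\theta-2\delta\ge\theta_0$ so that $\nu=\lambda_{[\bar\theta-2\delta,\bar\theta-\delta]}$ satisfies
$$V_\nu(\theta)-V_\nu(\bar\theta)\le p^3\kappa/4\qquad\text{for }\theta\in(\bar\theta-\delta,\bar\theta).$$
Lemma 3, now applied to $\nu$, gives
$$K_\theta\nu[\theta,\bar\theta)\le p^2\kappa/4\qquad\text{for }\theta\in(\bar\theta-\delta,\bar\theta).\tag{5}$$

Choose $b$ with $bq\,V_\pi(\bar\theta-\delta)\ge2$. Consider the test population with negatives $b\pi$ and positives $\nu$.

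**Case $\theta\le\bar\theta-\delta$.** Raise the threshold to $\bar\theta$. By (2), the gain is at least $bq\,V_\pi(\theta)-1\ge1$.

**Case $\theta>\bar\theta-\delta$ and $bq\,V_\pi(\theta)\le p^2\kappa/2$.** Lower it to $\bar\theta-2\delta$. This admits all non-strategic positives and no non-strategic negatives. By (4), the gain is at least
$$p-bq\,K_\theta\pi[\theta_0,\infty)\ge p-\frac{bq\,V_\pi(\theta)}{p\kappa}\ge\frac p2.$$

**Case $\theta>\bar\theta-\delta$ and $bq\,V_\pi(\theta)>p^2\kappa/2$.** Here $\theta<\bar\theta$. Raise the threshold to $\bar\theta$. No non-strategic agent is affected. By (2) and (5), the gain is at least
$$bq\,V_\pi(\theta)-q\,K_\theta\nu[\theta,\bar\theta)\ge p^2\kappa/4.$$

This contradicts Lemma 1. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 4

Approximate $A$ uniformly within $\epsilon/8$ by a non-increasing, piecewise linear function $\tilde A$ that is eventually zero and is constant on some interval $[a,a+h]$ with $h>0$. Put $B=(1-\epsilon/4)(\tilde A-\epsilon/8)_+$. On $[a,\infty)$,
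$$A-\epsilon/2\le B\le(1-\epsilon/4)\,S_\pi.\tag{6}$$

Let $\nu$ be the group on $[a+h,\infty)$ with $\nu[t,\infty)=qB(t)$ for $t\ge a$. Its mass is at most $q$. Take $\nu$ as the positives and $\pi+4q^2\lambda_{[a,a+h]}$ as the negatives. By Lemma 1, there is a threshold $\theta$ from which every gain is less than $q^2$.

If $\theta<a$, then raising the threshold to $a+h$ gains at least $4pq^2-q\|\nu\|\ge q^2$. Hence $\theta\ge a$.

For $t\ge a$, the contribution of $\nu$ to $U(\theta,t)$ is within $q\|\nu\|\le q^2$ of $qB(t)$. The contribution of $\pi$ is $-qQ_\pi(\theta,t)$, and the remaining negatives have mass $4q^2$. Therefore
$$\big|\,U(\theta,t)/q-B(t)+Q_\pi(\theta,t)\,\big|\le5q\qquad\text{for all }t\ge a.\tag{7}$$

Since $U(\theta,t)\to0$ as $t\to\infty$, we have $U(\theta,\theta)\ge-q^2$. By (6) and (7),
$$\tfrac{\epsilon}{4}\,S_\pi(\theta)\le S_\pi(\theta)-B(\theta)\le6q.$$
As $q\le\epsilon^2/24$, this gives $S_\pi(\theta)\le\epsilon$.

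Finally, combine $U(\theta,t)\le U(\theta,\theta)+q^2$ with (7) and (6) to obtain
$$B(t)-Q_\pi(\theta,t)\le B(\theta)-S_\pi(\theta)+11q\le11q\le\epsilon/2.$$
By (6), $Q_\pi(\theta,t)\ge A(t)-\epsilon$. ∎

### C.2 Proof of Corollary 5

Normalize $\pi$ to mass one and fix $\epsilon\in(0,1)$. Let $A$ decrease linearly from $(S_\pi(a)-\epsilon)_+$ at $a$ to zero at $a+h$, and vanish afterwards. By right-continuity, $A\le S_\pi$ for small $h$. Theorem 4 gives a threshold $\theta$ with $S_\pi(\theta)\le\epsilon$ and $Q_\pi(\theta,a)\ge S_\pi(a)-2\epsilon$.

Property 2(a) at the threshold $a$ gives
$$S_\pi(a)-C_\pi(a)\ge Q_\pi(\theta,a)-C_\pi(\theta),$$
so $C_\pi(a)\le C_\pi(\theta)+2\epsilon$. At the threshold $\theta$, it gives $S_\pi(\theta)-C_\pi(\theta)\ge-C_\pi(t)$ for every $t$, so $C_\pi(\theta)\le C_\pi(t)+\epsilon$. Thus $C_\pi(a)\le\inf_tC_\pi(t)+3\epsilon$, and $\epsilon$ was arbitrary. ∎

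### C.3 Proof of Proposition 6

Let $\mu(a)=1/2$ and $I=[a,a+1]$. The function
$$P(t)=U(t,t)=\int g(x)\big[p\,\mathbb 1\{x\ge t\}+q\,\alpha(t-x)\big]\,dx$$
is continuous, since it is the convolution of an integrable function with a bounded one. Let $\theta$ maximize $P$ over $I$.

**Optimality.** All thresholds $t\le a$ accept every agent with $g(x)>0$, and lower ones accept more of the other agents. Hence $P(t)\le P(a)$ for $t\le a$. All thresholds $t\ge a+1$ reject every agent with $g(x)<0$, and higher ones reject more of the other agents. Hence $P(t)\le P(a+1)$ for $t\ge a+1$. So $\theta$ is performatively optimal.

**Stability.** Let $t\in I$. For $x<a$ we have $x<\theta\le t+1$, so $Q(x;\theta,t)=\alpha(t-x)$. For $x\ge a$ we have $g(x)\ge0$ and $Q(x;\theta,t)\le\alpha(t-x)$. Therefore
$$U(\theta,t)\le P(t)\le P(\theta)=U(\theta,\theta).$$
Agents who end below $a$ started below $a$, so $U(\theta,t)\le U(\theta,a)$ for $t<a$. Agents who end at or above $a+1$ started at or above $a$, so $U(\theta,t)\le U(\theta,a+1)$ for $t>a+1$. Thus $\theta$ is stable. ∎

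### C.4 Proof of Theorem 7

**Lower bound.** Let $\pi=\lambda_{[-h,0]}$. The function $S_\pi$ is continuous, non-increasing and eventually zero, and $S_\pi(t)\ge\alpha(t+h)$. Apply Theorem 4 with $a=0$ and $A=S_\pi$. At the resulting threshold $\theta\ge0$, the average cost of movement in $\pi$ is at least
$$\int c(z_+)\,K_\theta\pi(dz)\ge\int_0^1Q_\pi(\theta,t)\,dc(t)\ge\int_0^1\alpha(t+h)\,dc(t)-\epsilon.$$
The average probability of acceptance is at most $\epsilon$. Hence
$$L(K)\ge\int_0^1\alpha(t+h)\,dc(t)-2\epsilon.$$
Now let $\epsilon,h\to0$. The integral converges to $\int_0^1\alpha\,dc$, because $\alpha$ has countably many jumps and $dc$ has no atoms.

**Upper bound.** Let $\xi\in[0,1]$ be a random variable with $\Pr[\xi\ge u]=\alpha(u)$. Let an agent move to $x+\xi$ if $\theta-2\le x<\theta$, and stay otherwise. This model has acceptance curve $\alpha$, and $Q(x;\theta,t)\le\alpha(t-x)$ always holds.

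Suppose that $x<\theta\le t+1$. If $x\ge\theta-2$, equality holds by construction. If $x<\theta-2$, then $t-x>1$ and both sides vanish. So the model is persistent, and it is robustly stable by Proposition 6. Its loss is at most $\mathbb E\,c(\xi)=\int_0^1\alpha\,dc$. ∎

## D Proof of Theorem 8

A strategic agent at $x$ arrives at points $z\in(x,x+1]$ with density $\varphi(z-\theta)$, and otherwise stays.

**Flat noise.** Suppose that $\varphi=\varphi(0)$ on $[-1,1]$. Let $\alpha(u)=1$ for $u\le0$, and $\alpha(u)=\varphi(0)(1-u)_+$ for $u>0$. If $t\le x$ or $t>x+1$, then $Q(x;\theta,t)=\alpha(t-x)$ trivially. Otherwise,
$$Q(x;\theta,t)=\int_t^{x+1}\varphi(z-\theta)\,dz\le\alpha(t-x).$$
Equality holds when $x<\theta\le t+1$, since then $|z-\theta|\le1$ throughout the integral. So the model is persistent with acceptance curve $\alpha$, and Proposition 6 applies. The expected cost of any agent is at most
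$$\varphi(0)\int_0^1c(u)\,du=\int_0^1\alpha\,dc,$$
so the model attains the minimum in Theorem 7.

**Noise that is not flat.** Suppose that $\varphi(1)<\varphi(0)$. Put
$$m_1=\int_0^{1/2}\varphi,\qquad m_2=\int_{1/2}^1\varphi,\qquad m=m_1+m_2.$$
Then $m_1>m_2$ and $m\le1/2$, so we can choose $b>0$ with
$$qb\,m_2<1-qm<qb\,m_1.\tag{8}$$

For small $h>0$, consider the test population with three groups:

- positives $\lambda_{[0,h]}$;
- *near* negatives $(1+h)\lambda_{[-h,0]}$;
- *far* negatives $b\,\lambda_{[-1/2-h,\,-1/2]}$.

The $O(h)$ terms below are uniform in $\theta$, because $\varphi$ is bounded.

**Case $\theta\le-h$.** Raise the threshold to $0$. No positive is lost. A near negative ends in $[\theta,0)$ unless $\theta+\eta\ge0$, which has probability at most $1/2$. The gain is at least $1/2$.

**Case $|\theta|\le h$.** Raise it to $2$, which rejects everyone. At $\theta$, a near negative is accepted with probability at least $q\int_0^{1-2h}\varphi$. A far negative is accepted with probability at least $q\int_0^{1/2-2h}\varphi$. The gain is at least $qm+qb\,m_1-1-O(h)$.

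**Case $h\le\theta\le1-2h$.** Raise it to $\theta+h$. The interval $[\theta,\theta+h)$ lies above all true features, and it is within reach of every positive and every near negative. Each of these agents lands in it with probability $q\int_0^h\varphi$. The gain is at least $qh\int_0^h\varphi>0$.

**Case $\theta\ge1-2h$.** Lower it to $0$. No agent ends above $1+h$, so $U(\theta,\theta)\le3h\,\varphi(0)$. On the other hand,
$$U(\theta,0)\ge1-q(1+h)\int_0^1\varphi(z-\theta)\,dz-qb\int_0^{1/2}\varphi(z-\theta)\,dz.$$
For $\theta\ge1$, symmetry and monotonicity bound the two integrals by $m$ and $m_2$. For $\theta\in[1-2h,1]$, the same bounds hold up to $O(h)$. The gain is at least $1-qm-qb\,m_2-O(h)$.

By (8), for a small fixed $h$ all four bounds are positive constants. Lemma 1 shows that the model is not $p$-stable. ∎

## E Linear classifiers in higher dimensions

Let features lie in $\mathbb R^d$ with $d\ge2$. A classifier $\theta=(w,\tau)$, with $w$ a unit vector, accepts the halfspace $H_\theta=\{z:w\cdot z\ge\tau\}$. Set $Q(x;\theta,t)=K_\theta(x,H_t)$.

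Read (1) and Property 2 with $x\in H_\theta$ in place of $x\ge\theta$, and with the Euclidean norm. In Assumption 1, part (i) now refers to continuity in $(w,\tau)$. Part (ii) is imposed for each fixed $w$, with $w\cdot x$ in place of $x$ in the inequalities. A population is *monotone* if it has a positive density and its posterior is a strictly increasing function of a nonzero linear score, equal to $1/2$ somewhere.

**Theorem E.1.** *Let $K$ be rational and satisfy Assumption 1, and fix $p\in(0,1)$. Every monotone population has a stable linear classifier if and only if, for every $\theta$, we have $K_\theta(x,\cdot)=\delta_x$ for almost every $x$.*

*Proof.* If nobody moves, the Bayes classifier is stable. Conversely, assume that every monotone population has a stable classifier. Fix a direction, and choose coordinates so that it is $e_d$. Call the classifiers $(e_d,t)$ *horizontal*, and identify them with the numbers $t$. Test populations are now separated by a hyperplane $x_d=a$. Lemma 1 holds over all linear classifiers, with the same proof.

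**Claim.** There is no test population for which some $\gamma>0$ and some finite set $T\subset\mathbb R$ have the following property: from every horizontal classifier, a move to some $t\in T$ gains at least $\gamma$.

Sections B.2 and B.3 reach their contradictions by constructing exactly such populations, each with $|T|=2$. Given the claim, those proofs apply to the horizontal classifiers. One reads intervals as slabs in $x_d$, and $\lambda_I$ as the uniform measure on $[0,1]^{d-1}\times I$. They show that nobody moves under any horizontal classifier. Since the direction was arbitrary, it remains to prove the claim.

Suppose that such a population exists, and call it the *core*. Choose $R$ with $T\cup\{a\}\subset(-R,R)$ and $c(R)\ge2/p$. For an arbitrary classifier $\theta$, let $G(\theta)$ be the supremum of the core's gain over horizontal moves $t\in(-R,R)$.

**Step 1: $G$ is lower semicontinuous.** Let $\theta_n\to\theta=(w,\tau)$, and let $\pi$ be any group. The proof of Lemma B.1(4), with $(w,\tau-\delta)$ in place of $\theta-\delta$, shows that $S_\pi(\theta_n)\to S_\pi(\theta)$. For the upper bound in that proof, we use two further facts. The weakly convergent measures $K_{\theta_n}\pi$ are tight, and within any fixed ball $H_{\theta_n}$ is eventually contained in $H_{(w,\tau-\delta)}$.

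Weak convergence also gives $Q_\pi(\theta_n,t)\to Q_\pi(\theta,t)$ for all but countably many horizontal $t$. So the core's gain converges for all but countably many $t$. Its gain at $\theta$ is left-continuous in $t$, so omitting these values does not change the supremum. Hence $\liminf G(\theta_n)\ge G(\theta)$.

**Step 2: anchoring the direction.** Let $W$ and $D$ be large numbers, to be chosen. For each $i<d$ and each sign, add two *anchors* of mass $W$:

- a positive group, uniform on the unit ball around $\pm De_i+(2R+1)e_d$;
- a negative group, uniform on the unit ball around $\pm De_i-(2R+1)e_d$.

The result is again a test population. Consider a move from an arbitrary $\theta$ to a horizontal $t\in(-R,R)$.

An anchor agent in $H_\theta$ stays where it is. It contributes $0$ to the gain if it is positive, and $1$ if it is negative.

A strategic anchor agent outside $H_\theta$ must travel a distance of at least $R$ to cross the hyperplane $x_d=t$. By Property 2(b) and (c), it does so with probability at most $S(x,\theta)/c(R)\le pS(x,\theta)/2$. So a negative anchor agent outside $H_\theta$ contributes $q\big(S(x,\theta)-Q(x;\theta,t)\big)\ge0$. A positive one contributes at least
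$$p+q\big(1-p/2-S(x,\theta)\big)\ge p/2.$$

In summary, every anchor agent contributes at least $0$. It contributes at least $p/2$ if $\theta$ misclassifies its true features.

**Step 3: every classifier can be improved.** If $\theta$ misclassifies the center of an anchor, then it misclassifies at least half of that anchor. The total gain is then at least $pW/4$ minus the mass of the core. Choose $W$ so that this exceeds $\gamma$.

Otherwise $\theta=(w,\tau)$ classifies all centers correctly, which implies
$$D|w_i|+|\tau|\le(2R+1)\,w_d\qquad\text{for all }i<d.$$
As $D\to\infty$, these classifiers approach the compact set $\{(e_d,\tau):|\tau|\le2R+1\}$ uniformly. On that set $G\ge\gamma$. By Step 1, for large $D$ all of these classifiers satisfy $G(\theta)>\gamma/2$. By Step 2, the anchors do not reduce the gain.

Thus every linear classifier admits a gain of at least $\gamma/2$. This contradicts Lemma 1 and proves the claim. ∎
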